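# Learning from Untrusted Batches of Unequal Sizes: Minimax Rates and Efficient Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation from $m$ batches of data with arbitrary sizes, up to $q$ of which are supplied by an adversary. We determine the minimax error up to absolute constants for every list of batch sizes, every dimension, and every $q<m/2$. The result covers Gaussian means, discrete distributions, and, with the error capped at one, means of distributions with bounded covariance. The optimal rule pools the small batches up to a size that depends on the whole list, and then takes medians. Its error can be polynomially smaller than the best earlier guarantee, and polynomially larger than the sum of the usual corruption and sampling terms. For both mean estimation problems, we also attain the minimax rate in polynomial time.

## 1 INTRODUCTION

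We consider a learner who collects a batch of observations from each of many users. Honest users sample from a common distribution. The others may collude, inspect the honest data, and submit anything. When all batches have the same size, the optimal error is the sum of a sampling term and a corruption term. In practice, however, some users hold far more data than others. A large batch is more informative, but any extra influence it receives is also available to an adversary who controls it. This raises the question of how batches of different sizes should be combined, and what accuracy is then possible.

We answer this question with an explicit formula. The formula keeps the exact number $q$ of corrupted batches, rather than a constant multiple of it. This precision is necessary: if exactly $2q+1$ batches are enormous, one more corruption can increase the minimax error by an arbitrarily large factor.

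### 1.1 Related Work and Contributions

Qiao and Valiant (2018) introduced learning from untrusted batches. For discrete distributions, batches of common size $n$, and a small corrupted fraction $\epsilon$, they showed that corruption costs $\Theta(\epsilon/\sqrt n)$ in total variation. Chen, Li and Moitra (2020) and Jain and Orlitsky (2020) gave polynomial-time algorithms that lose a factor $\sqrt{\log(1/\epsilon)}$.

The closest work on unequal sizes is that of Chen, Zhang, Zhang, Wang and Zhu (2023), who study distributed reinforcement learning. Order the sizes as $n_1\ge\dots\ge n_m$. For a scalar sub-Gaussian mean, their estimator has error of order at most
$$
\sqrt{\frac{\log(1/\delta)}{\tilde N}}+\frac{q\sqrt{n_{2q+1}\log(m/\delta)}}{\tilde N},
\qquad \tilde N=\sum_i\min\{n_i,n_{2q+1}\}, \tag{1}
$$
with probability $1-\delta$. They leave open a full characterization of the information-theoretic limit for uneven batches, as well as an efficient estimator in high dimensions. We give the characterization for Gaussian, bounded-covariance and discrete data, and efficient optimal estimators for the first two. For sub-Gaussian data, our bounds match when the smallest batch has logarithmic size, and otherwise differ by at most the square root of a logarithm.

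Peng and Neykov (2026) determine the Gaussian rate for all $q<m/2$ when each batch is a single point. Our lower bound uses posterior symmetrization, as theirs does, together with the classical overlap of contamination neighborhoods (Chen, Gao and Ren, 2018). The new step is a symmetric construction that respects an exact budget across unequal batches, even though the corrupted set is chosen before the data are drawn. Chaudhuri, Li and Courtade (2025) study a different kind of heterogeneity, in which single points have different known probabilities of corruption. They also observe that corruption and sampling must be treated together in heterogeneous problems.

Our estimators build on the median of means (see Lugosi and Mendelson, 2019). The efficient versions use list-decodable mean estimation (Charikar, Steinhardt and Valiant, 2017), and the idea of filtering in several directions at once and searching the remaining low-dimensional subspace (Diakonikolas et al., 2018, 2023).

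### 1.2 Notation and Terminology

The letters $c,C$ denote positive absolute constants whose values may change. We write $a\asymp b$ if $cb\le a\le Cb$. Norms are Euclidean for vectors and spectral for matrices. Total variation distance and Kullback–Leibler divergence are denoted $\mathrm{TV}$ and $\mathrm{KL}$. The median of $M$ numbers is the $\lceil M/2\rceil$-th smallest. Estimators may be randomized, and running time counts arithmetic operations.

### 1.3 Outline

Sec. 2 gives the model and the rates for mean estimation, and Sec. 3 treats discrete distributions. Sec. 4 describes the estimators and their computation. Sec. 5 concludes, and Sec. 6 contains all proofs.

## 2 MEAN ESTIMATION FROM UNEQUAL BATCHES

We first define the model and the rate, and then consider three classes of distributions.

### 2.1 The Model and the Rate

Fix sizes $n_1\ge\dots\ge n_m\ge1$ and an integer $q$ with $0\le 2q<m$, all known to the learner. Clean batch $i$ consists of $n_i$ draws from $P$, and all draws are independent. An adversary selects a set $B$ of at most $q$ batches and replaces their contents, keeping their sizes. The replacements may depend on $P$ and on all the clean data.

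A *static* adversary chooses $B$ independently of the clean data. A *strong* adversary may choose $B$ after seeing them. Our lower bounds hold for static adversaries, and our statistical upper bounds hold for strong ones.

For a class $\mathcal P$, let $\mathfrak M(\mathcal P)$ be the infimum of those $r$ for which some estimator has error at most $r$ with probability at least $1-\delta$, for every $P\in\mathcal P$ and every adversary. Theorems 1–4 hold with either type of adversary in this definition. Throughout, $0<\delta\le\delta_0$ for an absolute constant $\delta_0$, and
$$
D=d+\log(1/\delta),\qquad N_j=\sum_{i\ge j}n_i ,
$$
where $d$ is the dimension.

The rates involve one of the two functions
$$
h_1(x)=\sqrt x+x,\qquad h_2(x)=x.
$$
Given $h\in\{h_1,h_2\}$ and $j>2q$, let $b_j\ge0$ be the unique solution of
$$
\sum_{i\le j}\Bigl(1-e^{-h(n_ib_j^2)}\Bigr)=2q,
$$
and define
$$
R=\min_{2q<j\le m}\ \max\Bigl\{b_j,\ \sqrt{D/N_j}\Bigr\}. \tag{2}
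$$
We write $R_1$ or $R_2$ to indicate the choice of $h$. Both can be computed by bisection.

### 2.2 Gaussian Batches

Let $\mathcal G=\{N(\mu,I_d):\mu\in\mathbb R^d\}$, with error $\|\hat\mu-\mu\|$.

**Theorem 1.** *For all batch sizes, all $d\ge1$ and all $q<m/2$, we have $\mathfrak M(\mathcal G)\asymp R_1$.*

To understand the formula, consider two means at distance about $r$. Concealing their difference in a batch of size $n$ costs about $1-e^{-h_1(nr^2)}$ corruptions on average, and the two hypotheses have a combined budget of $2q$. The adversary conceals the largest batches first, and $b_j$ is the largest distance that it can conceal in the first $j$. The learner must rely on the observations that remain.

If all batches have size $n$ and $\epsilon=q/m$, the choice $j=\lceil(m+2q)/2\rceil$ is optimal up to a constant, and
$$
R_1\asymp\sqrt{\frac{D}{n(m-2q)}}+\epsilon\sqrt{\frac{\log(e/(1-2\epsilon))}{n}} .
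$$
For fixed $\delta$, this is the unconstrained rate of Peng and Neykov (2026).

Unequal sizes lead to different behavior. In the next two examples, $d=1$ and $\delta$ is fixed.

First, take $2q+1$ batches of size $n$ and $qn$ singletons, with $q\ge n\ge 8$. The bound (1) is at least of order $n^{-1/2}$. Placing $j$ halfway through the singletons gives $R_1\le C/n$.

Second, take $T^3$ batches of size $T^4$, together with $T^6$ singletons, and let $q=T^2$ with $T$ large. The natural corruption term is $b_m\asymp T^{-4}$, and the natural sampling term is $N_{2q+1}^{-1/2}\asymp T^{-7/2}$. However, $b_j\ge cT^{-3}$ for $j\le T^3$, and $N_j\le T^6$ for $j>T^3$. The minimax error is of order $T^{-3}$, which is polynomially larger than the sum of the two terms.

### 2.3 Batches from a Distribution of Unknown Shape

Let $\mathcal C$ be the class of distributions on $\mathbb R^d$ with covariance at most $I_d$. The goal is again to estimate the mean in Euclidean norm.

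**Theorem 2.** *For all batch sizes, all $d\ge1$ and all $q<m/2$,*
$$
\min\{1,\mathfrak M(\mathcal C)\}\asymp\min\{1,R_2\}.
$$

The change from $h_1$ to $h_2$ reflects heavy tails. An event of probability about $r^2$ can move the mean by $r$, and a small batch rarely contains such an event.

Between $\mathcal G$ and $\mathcal C$ lies the class $\mathcal S$ of distributions satisfying $\mathbb E e^{\langle v,X-\mu\rangle}\le e^{\|v\|^2/2}$ for all $v$.

**Theorem 3.** *If $R_1$ is at most a sufficiently small absolute constant, then*
$$
cR_1\le\mathfrak M(\mathcal S)\le CR_1\sqrt{1+\frac{\log N_1}{n_m}} .
$$

Thus the Gaussian rate holds for the whole sub-Gaussian class once every batch has $\log N_1$ observations. Some restriction is needed, since for singletons the sub-Gaussian corruption term is known to be $\epsilon\sqrt{\log(1/\epsilon)}$.

## 3 LEARNING DISCRETE DISTRIBUTIONS

Let $\mathcal D$ be the class of distributions on $\{1,\dots,d\}$, $d\ge2$, with error $\mathrm{TV}(\hat P,P)$. This is the problem of Qiao and Valiant (2018) for identically distributed honest users, with the common batch size removed.

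**Theorem 4.** *For all batch sizes, all $d\ge2$ and all $q<m/2$, we have $\mathfrak M(\mathcal D)\asymp\min\{1,R_1\}$.*

**Additional remarks:** **(1)** For equal sizes and $\epsilon\le1/4$, the rate is $\epsilon/\sqrt n+\sqrt{D/(mn)}$, capped at one.

**(2)** The same proof gives the rate $\min\{1,R_1\}$, with $d=2$ in (2), for the mean of an arbitrary distribution on $[0,1]$.

**(3)** If dishonest users choose their batch sizes before the data are drawn, our upper bounds apply to the submitted sizes.

## 4 ESTIMATION RULES

All four upper bounds use the same procedure. Put $r=4R$ and $\Delta=Kr$, where $K$ is a large absolute constant.

### 4.1 Optimal Pooling of Batches

To *pool at level $s$* is to go through the batches of size less than $s$, closing a group whenever its total size reaches $s$. An unfinished last group is discarded. The closed groups and the untouched batches are called *units*. At most $q$ units contain corrupted data.

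Let $j$ attain the minimum in (2). We pool at level $n_j$ when $h=h_1$, and at level $\max\{n_j,r^{-2}\}$ when $h=h_2$.

### 4.2 Medians of Corrected Estimates

To estimate a scalar expectation, we compute one estimate from each unit and take their median. Every unit has one vote, which limits the adversary. An honest large unit still contributes more, because its vote is more often correct.

For Gaussian data, the unit estimate is the sample mean. For skewed data this would fail, because the median of a sample mean is biased and the bias persists as more units are added. Lemma 7 gives corrected estimates that remove this obstacle.

For mean estimation, let $\mathcal V$ consist of the nonzero points of $d^{-1/2}\mathbb Z^d$ with norm at most $3/2$, each normalized to unit length. For $v\in\mathcal V$, let $\operatorname{med}(v)$ be the median estimate of $\langle v,\mu\rangle$. We output any $\hat\mu$ such that
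$$
|\langle v,\hat\mu\rangle-\operatorname{med}(v)|\le\Delta\quad\text{for all }v\in\mathcal V. \tag{3}
$$
For discrete distributions, we impose the same constraints on the probabilities of all $2^d$ events. If the constraints are infeasible, the output is arbitrary.

### 4.3 Computation

The system (3) has exponentially many constraints. For mean estimation, it is enough to examine polynomially many of them.

**Theorem 5.** *There are absolute constants $c,C$ and algorithms with running time polynomial in $N_1$, $d$ and $\log(1/\delta)$ that satisfy the following with probability at least $1-\delta$.*

*(a) If $R_2\le c$, the error over $\mathcal C$ is at most $CR_2$ against every strong adversary.*

*(b) If $R_1\le c$, the error over $\mathcal G$ is at most $CR_1$ against every static adversary.*

By Theorems 1 and 2, both guarantees are minimax optimal. The statistical query lower bound of Diakonikolas, Kane and Stewart (2017) is evidence that (b) does not extend to strong adversaries, even for singletons.

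## 5 DISCUSSION

The minimax error for unequal untrusted batches is determined by one cut in the ordered list of sizes. The adversary conceals the batches above the cut, and the learner pools those below it.

Two questions remain. For sub-Gaussian data with very small batches, Theorem 3 leaves a gap of order at most $\sqrt{\log N_1}$. For discrete distributions, our estimator takes time exponential in $d$, and we do not give an efficient version.

## 6 PROOFS

We prove a general upper bound and a general lower bound, and then specialize them. Both choices of $h$ satisfy
$$
h(a^2x)\ge a\,h(x)\qquad(a\ge1,\ x\ge0). \tag{4}
$$
The first lemma records what pooling achieves.

**Lemma 6.** *Let $r\ge4R$ and pool as in Sec. 4.1. Let $s_1,\dots,s_M$ be the unit sizes and $s=\min_i s_i$. Then*
$$
\sum_{i=1}^M\bigl(1-e^{-h(s_ir^2)}\bigr)\ge2q,\qquad (M-2q)\,sr^2\ge D. \tag{5}
$$
*If $h=h_2$, then also $sr^2\ge1$.*

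*Proof.* The last claim follows from the choice of level.

Suppose first that the level is $n_j$. Batches $1,\dots,j$ are units and $r\ge b_j$, which gives the first inequality. Batches $j,\dots,m$ form $g\ge1$ units with sizes in $[n_j,2n_j)$, and fewer than $n_j$ observations are discarded. Hence $N_j\le3gn_j$. Since $M-2q=j-1+g-2q\ge g$, we get $(M-2q)sr^2\ge N_jr^2/3\ge D$.

Otherwise $h=h_2$ and the level is $r^{-2}>n_j$. Let $S$ be the total size of the batches smaller than $r^{-2}$. Then $Sr^2\ge N_jr^2\ge16D$, and these batches form $g\ge(Sr^2-1)/2\ge Sr^2/3$ units. They contribute at most $Sr^2/16$ to the left side of
$$
\sum_{i=1}^m\bigl(1-e^{-n_ir^2/16}\bigr)\ge2q .
$$
The other batches therefore contribute at least $2q-Sr^2/16$ to the sum in (5), and there are at least that many of them. Each pooled unit contributes at least $1-e^{-1}>1/2$, which proves the first inequality. Finally, $M-2q\ge Sr^2(1/3-1/16)\ge D$ and $sr^2\ge1$. ∎

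The next lemma constructs the unit estimates. Its leading factor $1/2$ is essential.

**Lemma 7.** *Let $x_1,\dots,x_n$ be iid with mean $\nu$ and variance at most one, and let $\Delta>0$. Assume one of the following:*

1. *$x_1\sim N(\nu,1)$;*
2. *$\Delta\le1$ and $n\Delta^2\ge64$;*
3. *$\Delta\le1$ and $\mathbb E(|x_1-\nu|-24\sqrt n)_+\le\Delta/2$.*

*In each case there is a randomized statistic $Y\in[-\infty,\infty]$, depending only on the sample and $\Delta$, such that*
$$
\max\{\Pr(Y>\nu+\Delta),\ \Pr(Y<\nu-\Delta)\}\le\tfrac12e^{-c\,h_1(n\Delta^2)}.
$$

*Proof.* In case 1, use the sample mean. The Gaussian hazard rate $\phi(x)/\Phi(-x)$ is at least $\max\{x,\sqrt{2/\pi}\}$ for $x\ge0$. Integrating gives $2\Phi(-x)\le e^{-(x+x^2)/4}$.

In case 2, form $b\ge\max\{1,n\Delta^2/66\}$ disjoint blocks of size $\lceil32/\Delta^2\rceil$, and use the median of their means. Each block mean is farther than $\Delta$ from $\nu$ with probability at most $1/32$. The probability that at least half of them are is at most $2^b32^{-b/2}\le\frac12 2^{-b/2}$. This suffices because $h_1(x)\le2x$ for $x\ge1$.

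In case 3, we may assume $n\Delta^2<64$. For $\theta\in\mathbb R$, let $y_t(\theta)$ be $(x_t-\theta)/(50\sqrt n)$ clipped to $[-1/2,1/2]$. Define
$$
W_0(\theta)=0,\qquad W_t(\theta)=W_{t-1}(\theta)+\bigl(1-W_{t-1}(\theta)^2\bigr)y_t(\theta).
$$
On $[-1,1]\times[-1/2,1/2]$, the map $(w,y)\mapsto w+(1-w^2)y$ is nondecreasing in both arguments and fixes $w=\pm1$. Thus $W_n(\theta)$ lies in $[-1,1]$ and is nonincreasing in $\theta$. Draw $U$ uniformly from $[-1,1]$ and set
$$
Y=\sup\{\theta:W_n(\theta)\ge U\}.
$$

Take $\theta=\nu+\Delta$. Clipping changes $x_t-\theta$ by at most $(|x_t-\nu|-24\sqrt n)_+$. Therefore
$$
-\frac{3\Delta}{100\sqrt n}\le\mathbb Ey_t\le-\frac{\Delta}{100\sqrt n},\qquad \mathbb Ey_t^2\le\frac{2}{2500n}.
$$
By independence, $\mathbb EW_t^2\le\mathbb EW_{t-1}^2+2|\mathbb Ey_t|+\mathbb Ey_t^2$. Since $\Delta\sqrt n<8$, it follows that $\mathbb EW_t^2\le1/2$ for all $t\le n$. Hence
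$$
\mathbb EW_n=\sum_t\mathbb E(1-W_{t-1}^2)\,\mathbb Ey_t\le-\frac{\Delta\sqrt n}{200},
$$
and
$$
\Pr(Y>\theta)\le\Pr(W_n(\theta)\ge U)=\frac{1+\mathbb EW_n}{2}\le\tfrac12e^{-\Delta\sqrt n/200}.
$$
The lower tail is treated symmetrically. Finally, $h_1(x)\le9\sqrt x$ for $x<64$. ∎

We can now state the general upper bound.

**Theorem 8.** *Consider the units of Lemma 6, and let $L\ge1$. Suppose $Y_1,\dots,Y_M$ are independent, and that $\Pr(Y_i>\nu+\Delta)$ and $\Pr(Y_i<\nu-\Delta)$ are both at most $\frac12e^{-(2L+1)h(s_ir^2)}$. With probability at least $1-2e^{-LD/4}$, every list obtained by changing at most $q$ of the $Y_i$ has its median in $[\nu-\Delta,\nu+\Delta]$.*

*Proof.* Put $a=(M-2q)/2$ and $\lambda=Lh(sr^2)$, and let $F=|\{i:Y_i>\nu+\Delta\}|$. If $F<a$, then fewer than $M/2$ values exceed $\nu+\Delta$ after the changes, so the median does not exceed it.

The first inequality in (5) says that $\sum_ie^{-h(s_ir^2)}\le2a$. Thus $\mathbb EF\le ae^{-2\lambda}$, and Chernoff's bound gives
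$$
\Pr(F\ge a)\le\exp\bigl(-\lambda a+(e^\lambda-1)ae^{-2\lambda}\bigr)
\le e^{-a\lambda(1-e^{-\lambda})}\le e^{-a\min\{\lambda,\lambda^2\}/2}.
$$
We have $\min\{\lambda,\lambda^2\}\ge Lsr^2$. For $h_1$ this follows from its definition, and for $h_2$ it follows from $sr^2\ge1$. The second inequality in (5) now bounds the probability by $e^{-LD/4}$. The lower tail is identical. ∎

For the lower bound, we construct data with two competing explanations. The following lemma ensures that both respect the exact budget.

**Lemma 9.** *Let $\tau_1,\dots,\tau_j\in(0,1)$ satisfy $\sum_i\tau_i\le2q$, and define $t_i$ by*
$$
\frac{t_i}{1-t_i}=\frac14\cdot\frac{\tau_i}{1-\tau_i}.
$$
*Under a law $\pi$, independently place each $i$ in $A$, in $B$, or in neither, with probabilities proportional to $t_i,\ t_i,\ 1-t_i$. There is an interval $I\subset(-\infty,q]$ such that $\pi(|B|\in I)>0$ and*
$$
\pi\bigl(|A|\in I\ \big|\ |B|\in I\bigr)\ge c_0,
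$$
*where $c_0>0$ is an absolute constant.*

*Proof.* The variable $Z=|A|+|B|$ is a sum of independent Bernoulli variables with means $z_i=2t_i/(1+t_i)$. A calculation gives $\tau_i=2z_i/(1+z_i)$, so $\tau_i-z_i\ge z_i(1-z_i)/2$. Set $V=2q-Z$ and $v=\mathbb EV$. Then $v\ge0$ and
$$
\operatorname{Var}V\le2v\le(v+1)^2/2 .
$$
Cantelli's inequality gives $\pi(V\le(v-1)/2)\le2/3$, and Chebyshev's gives $\pi(V\ge4v+3)\le1/18$. Since $V$ is an integer, with probability at least $1/4$ we have
$$
0\le V\le4v+3,\qquad V+1\ge(v+1)/2. \tag{6}
$$

Let $I=[q-4v-3,\,q]$ and $\omega=\min\{1,(v+1)/\sqrt{q+1}\}$. Given $Z$, the law of $|B|$ is $\mathrm{Bin}(Z,1/2)$. If (6) holds and $|B|\in[q-V,q]$, then both $|A|$ and $|B|$ belong to $I$. The interval $[q-V,q]$ is centered at $Z/2$, so it contains the $V+1$ most likely integers. By Chebyshev's inequality, some set of at most $2\sqrt Z+1$ integers has binomial probability at least $3/4$. As $Z\le2q$ under (6), we conclude that
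$$
\pi(|A|\in I,\ |B|\in I)\ge c\,\omega .
$$

It remains to show $\pi(|B|\in I)\le C\omega$. If $4v+3\ge q/2$, then $\omega\ge c$ and this is immediate. Otherwise $|B|\in I$ requires $Z\ge q/2$. For such $Z$, every binomial point probability is at most $C/\sqrt{q+1}$, and $I$ contains at most $4(v+1)$ integers. ∎

In the general lower bound, $\operatorname{Ham}$ denotes Hamming distance and $\theta_u$ is the quantity to be estimated under $P_u$.

**Theorem 10.** *Let $0<\rho\le R/100$ and $d/3\le k\le d$. Suppose $\mathcal P$ contains distributions $P_u$, $u\in\{-1,1\}^k$, such that for all $u,u'$ and $n$:*

1. *$\theta_u$ and $\theta_{u'}$ are at distance at least $\rho/4$ if $\operatorname{Ham}(u,u')\ge k/4$;*
2. *$\mathrm{KL}(P_u\|P_{u'})\le9\rho^2\operatorname{Ham}(u,u')/k$;*
3. *$1-\mathrm{TV}(P_u^n,P_{u'}^n)\ge e^{-h(9n\rho^2)}$.*

*Then $\mathfrak M(\mathcal P)\ge\rho/8$ against static adversaries.*

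*Proof.* Put $\tau_i=1-e^{-h(n_iR^2/4)}$, and let $j\in\{2q,\dots,m\}$ be the largest index with $\sum_{i\le j}\tau_i\le2q$. If $j<m$, then $b_{j+1}<R/2$, so (2) forces $N_{j+1}R^2\le D$. This also holds for $j=m$, with $N_{m+1}=0$. Let $T$ denote the data in batches $j+1,\dots,m$, which the adversary will leave unchanged.

*A competing parameter.* Draw $U$ from a prior specified below, generate the clean data from $P_U$, and draw $U'$ afresh from the posterior of $U$ given $T$. The law of $(U,U',T)$ is symmetric in $U$ and $U'$. We claim that
$$
\Pr\bigl(\operatorname{Ham}(U,U')\ge k/4\bigr)\ge\sqrt\delta/5. \tag{7}
$$

If $d\ge\log(1/\delta)$, use the uniform prior on the cube. Then $D\le6k$, and the laws of $T$ at neighboring vertices have divergence at most $54/10^4$. By Pinsker's inequality and convexity of total variation, any estimator based on $T$ errs in each coordinate with probability at least $0.4$. This applies to $U'$, so $\mathbb E\operatorname{Ham}(U,U')\ge0.4k$ and the probability in (7) is at least $1/5$.

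If $d<\log(1/\delta)$, use the uniform prior on two opposite vertices. The two laws of $T$ have divergence at most $\frac12\log(1/\delta)$. The Bretagnolle–Huber inequality says that every test has average error at least $\frac14e^{-\mathrm{KL}}$, which proves (7).

*The adversary.* Take $t_i,\pi,I$ from Lemma 9. By (4), $h(9n_i\rho^2)\le\frac14h(n_iR^2/4)$. Condition 3 and the inequality $e^{x/4}-1\le(e^x-1)/4$ then give $\mathrm{TV}(P_u^{n_i},P_{u'}^{n_i})\le t_i$ for all $u,u'$ and $i\le j$. We can therefore write
$$
P_u^{n_i}=(1-t_i)H_i^{u,u'}+t_iQ_i^{u,u'}, \tag{8}
$$
where $H_i^{u,u'}=H_i^{u',u}$ is the normalized minimum of $P_u^{n_i}$ and $P_{u'}^{n_i}$, and $Q_i^{u,u'}$ is a probability measure.

The adversary draws $B$ from its law under $\pi$ conditioned on $|B|\in I$. This choice is independent of the data, and $|B|\le q$. It then draws $U'$ and fills each batch $i\in B$ with an independent draw from $Q_i^{U',U}$.

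*Symmetry.* Given $(U,U',T,B)$, the honest batches $i\le j$ are independent with laws $P_U^{n_i}$. Represent each by the mixture (8), and let $A$ be the set of those drawn from the second component. An honest index enters $A$ with probability $t_i$, which equals $\pi(i\in A\mid i\notin B)$. Thus $(A,B)$ has law $\pi(\,\cdot\mid|B|\in I)$ and is independent of $(U,U',T)$. Given all these variables, the observed batches $i\le j$ are independent, with laws
$$
Q_i^{U,U'}\ \ (i\in A),\qquad Q_i^{U',U}\ \ (i\in B),\qquad H_i^{U,U'}\ \ (\text{otherwise}).
$$

Consider the event that $|A|\in I$ and $\operatorname{Ham}(U,U')\ge k/4$. It has probability at least $c_0\sqrt\delta/5$. Restricted to this event, the joint law is invariant under exchanging $(U,A)$ with $(U',B)$ while keeping the observed data fixed. Any estimate is at distance at least $\rho/8$ from one of $\theta_U,\theta_{U'}$. By symmetry, its error is at least $\rho/8$ with probability at least $c_0\sqrt\delta/10$. This exceeds $\delta$ if $\delta_0<(c_0/10)^2$, and the same then holds for some fixed value of $U$. ∎

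To verify condition 3, we will use the following observation. If $Z$ is the log-likelihood ratio of $P^n$ to $Q^n$, then Jensen's inequality gives
$$
1-\mathrm{TV}(P^n,Q^n)=\mathbb E_{P^n}\min\{1,e^{-Z}\}\ge e^{-\mathbb E|Z|}\ge e^{-\mathbb EZ-\sqrt{\operatorname{Var}Z}}. \tag{9}
$$

### 6.1 Proof of Theorem 1

Rounding a unit vector $x$ to $d^{-1/2}\mathbb Z^d$ moves it by at most $1/2$. It therefore yields some $v\in\mathcal V$ with $\langle v,x\rangle\ge1/2$. A volume comparison gives $|\mathcal V|\le9^d$.

Choose an absolute constant $L$ such that $2\cdot9^de^{-LD/4}\le\delta/2$ for all $d$ and $\delta$. By (4) and Lemma 7(1), the hypothesis of Theorem 8 holds with $\Delta=Kr$ for a large absolute constant $K\ge8$. With probability at least $1-\delta/2$, therefore,
$$
|\operatorname{med}(v)-\langle v,\mu\rangle|\le\Delta\quad\text{for all }v\in\mathcal V. \tag{10}
$$
On this event (3) is feasible, and each solution satisfies $\|\hat\mu-\mu\|\le4\Delta$.

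For the lower bound, let $\rho=R_1/100$, $k=d$, and $P_u=N(\rho u/\sqrt d,I_d)$. Conditions 1 and 2 of Theorem 10 are immediate. The log-likelihood ratio of one observation has mean at most $2\rho^2$ and variance at most $4\rho^2$, so (9) gives condition 3. ∎

### 6.2 Proof of Theorem 2

If $\Delta>1$, the capped upper bound is trivial. Otherwise every unit has $s_i\Delta^2\ge K^2\ge64$. We repeat the preceding argument using Lemma 7(2) and $h_1\ge h_2$. In particular, (10) holds.

For the lower bound, let $\rho=\min\{1,R_2\}/100$ and $k=d$. Define $P_u$ as the law of $\zeta G/\rho$, where $\zeta\sim\mathrm{Ber}(\rho^2/2)$ and $G\sim N(u/\sqrt d,I_d)$ are independent. Its second moment matrix is $(I_d+uu^\top/d)/2\preceq I_d$, and its mean is $\rho u/(2\sqrt d)$. Also $\mathrm{KL}(P_u\|P_{u'})=\rho^2\operatorname{Ham}(u,u')/d$. Every $P_u^n$ assigns probability $(1-\rho^2/2)^n\ge e^{-n\rho^2}$ to the all-zero batch. All three conditions of Theorem 10 follow. ∎

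### 6.3 Proof of Theorem 3

The lower bound follows from $\mathcal G\subset\mathcal S$. For the upper bound, divide all observations by $\kappa=\sqrt{1+\log N_1/n_m}$. A unit-direction projection $x$ of a scaled observation, with mean $\nu$, satisfies $\Pr(|x-\nu|>y)\le2e^{-\kappa^2y^2/2}$. For $n\ge n_m$, integration gives
$$
\mathbb E(|x-\nu|-24\sqrt n)_+\le\frac{e^{-\kappa^2n}}{12}\le\frac1{12N_1}\le\frac\Delta2,
$$
since $\Delta\ge R_1\ge N_1^{-1/2}$. The assumption on $R_1$ ensures $\Delta\le1$. We can thus use Lemma 7(3) in the proof of Theorem 1. Undoing the scaling gives error at most $4\kappa\Delta$. ∎

### 6.4 Proof of Theorem 4

We may assume $\Delta\le1$ for the upper bound. Lemma 7(3) applies to the indicator of every event. By Theorem 8 and a union bound, all $2^d$ medians are within $\Delta$ of their targets with probability at least $1-\delta$. Then $P$ is feasible, and each feasible $\hat P$ has $\mathrm{TV}(\hat P,P)\le2\Delta$.

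For the lower bound, let $\rho=\min\{1,R_1\}/100$ and $k=\lfloor d/2\rfloor$. For $a\le k$, set
$$
P_u(2a-1)=\frac{1+\rho u_a}{2k},\qquad P_u(2a)=\frac{1-\rho u_a}{2k}.
$$
Then $\mathrm{TV}(P_u,P_{u'})=\rho\operatorname{Ham}(u,u')/k$. The log-likelihood ratio is bounded in absolute value by $\log\frac{1+\rho}{1-\rho}\le3\rho$, and its mean is at most $3\rho^2\operatorname{Ham}(u,u')/k$. Together with (9), this verifies the conditions of Theorem 10. ∎

### 6.5 Proof of Theorem 5

We use two published results, specialized to fixed fractions.

- **(F1)** (Charikar et al., 2017, Proposition B.1.) Consider $n\ge d$ iid vectors with mean $\mu$ and covariance at most $\sigma^2I_d$. With probability at least $1-e^{-cn}$, some subset $S$ of at least $5n/6$ of them satisfies $\frac1{|S|}\sum_{x\in S}(x-\mu)(x-\mu)^\top\preceq C\sigma^2I_d$.
- **(F2)** (Diakonikolas et al., 2022; see also Charikar et al., 2017.) Suppose that a subset containing at least one sixth of the input points satisfies this matrix inequality. Given $\sigma$, an algorithm returns a list containing a point within $C\sigma$ of $\mu$, with probability at least $1-\delta/4$, in time polynomial in the input size and $\log(1/\delta)$.

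We combine these with the event (10). Each individual value $\operatorname{med}(v)$ is computable in polynomial time.

**Selection from a list.** Suppose a list contains a point $\theta^*$ within $e$ of $\mu$. For each pair of distinct candidates, round their normalized difference to a member of $\mathcal V$. Select a candidate $\theta$ that minimizes the maximum of $|\langle v,\theta\rangle-\operatorname{med}(v)|$ over these directions. By (10), the minimum is at most $e+\Delta$. Hence $\frac12\|\theta-\theta^*\|\le2(e+\Delta)$, and
$$
\|\theta-\mu\|\le5e+4\Delta. \tag{11}
$$
Since (10) is uniform, the list may depend on the data in any way.

**Estimation from large units.** Let $r\le\rho\le c$. Suppose we know a set $J$ of units, each of size at least an integer $s_J$, such that
$$
\text{at least a third of }J\text{ is uncorrupted},\qquad s_J\rho^2\ge1,\qquad |J|s_J\rho^2\ge D/2. \tag{12}
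$$
Put $\ell=\lfloor1/(C_0\rho^2)\rfloor\ge1$ for a large constant $C_0$, and take $\lfloor s_J/\ell\rfloor$ disjoint blocks of size $\ell$ from each unit of $J$. There are at least $C_0D/4$ blocks. Their clean means are iid with covariance at most $2C_0\rho^2I_d$, so the conclusion of (F1) holds with probability at least $1-\delta/4$.

The uncorrupted members of the subset in (F1) make up at least a sixth of all blocks. They satisfy the same matrix inequality with a larger constant. Thus (F2) and (11) give error $C\rho$.

For part (a), Lemma 6 gives (12) with $J$ equal to all units, $s_J=s$ and $\rho=r$. This proves (a).

**Reduction for part (b).** Let $\eta>0$ be a small absolute constant, chosen last, and set $\rho=r/\eta$. The constants $C$ below do not depend on $\eta$. Put $a_i=\rho\sqrt{s_i}$ and $J=\{i:a_i\ge1\}$. Call the other units *small*, let $p$ be their number, and let $\Lambda_0$ be the sum of their $a_i$.

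If $p=0$, then (12) holds with $s_J=s$. If $|J|\ge\max\{3q/2,D/2\}$, it holds with $s_J=\lceil\rho^{-2}\rceil$. In either case we are done, so assume neither holds. With $a_{\min}=\rho\sqrt s<1$, (5) gives
$$
|J|+2\eta\Lambda_0\ge2q,\qquad (p+|J|-2q)\,a_{\min}^2\ge D/\eta^2 .
$$
Since $|J|-2q<D/2$, we have $pa_{\min}^2\ge D/(4\eta^2)$. Consequently $p\ge\Lambda_0\ge D/(4\eta^2)$ and $\sqrt{pD}\le2\eta\Lambda_0$. If $|J|<3q/2$, the first inequality gives $q\le4\eta\Lambda_0$. Otherwise $q\le2|J|/3<D/3$, which gives the same bound. In all remaining cases, therefore,
$$
q+\sqrt{pD}\le6\eta\Lambda_0,\qquad D\le p. \tag{13}
$$

**Halving the error.** Start from the vector of coordinate medians. By (10), its error is at most $Kr\sqrt d\le\rho\sqrt d$. For $e=2^k\rho$ and $k=\lceil\log_2\sqrt d\rceil,\dots,0$, we turn an estimate $\theta$ with error at most $e$ into one with error at most $e/2$. There are at most $d$ rounds.

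Fix a round. Add independent Gaussian noise to the mean of each small unit so that, if the unit is uncorrupted, the result $\tilde X_i$ has covariance $\sigma_i^2I_d$, where $\sigma_i=\max\{s_i^{-1/2},e\}$. Define
$$
z_i=\frac{\tilde X_i-\theta}{\sigma_i},\qquad \alpha_i=\frac e{\sigma_i}\in[a_i,1],\qquad \xi=\frac{\mu-\theta}e,\qquad \Lambda=\sum_i\alpha_i,\qquad E=6\eta\Lambda .
$$
Then $\|\xi\|\le1$, and by (13) each of $q$, $D$ and $\sqrt{pD}$ is at most $E$.

Let $H$ be the set of uncorrupted small units. For $i\in H$, we have $z_i=g_i+\alpha_i\xi$, where $g_i=(\tilde X_i-\mu)/\sigma_i$ does not involve $\theta$. Because the adversary is static, the $g_i$ are iid $N(0,I_d)$ conditionally on $H$.

Set $t=\lceil1+\log p+1/\eta\rceil$. We will find an orthogonal projection $\Pi$ of rank at most $t$ and a vector $\hat\xi$ such that
$$
\|(I_d-\Pi)(\hat\xi-\xi)\|\le C\eta. \tag{14}
$$
If $d\le t$, take $\Pi=I_d$. Assume from now on that $d>t$.

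*Concentration.* With probability at least $1-\delta/(2d)$, the following hold simultaneously for all $\|\xi\|\le1$.

- **(G1)** With $\beta=\sum_H\alpha_i^2\le\Lambda$, both $\|\sum_Hz_i-\Lambda\xi\|$ and $\|\sum_Hz_iz_i^\top-pI_d-\beta\xi\xi^\top\|$ are at most $CE$.
- **(G2)** For every $S\subset H$ with $|S|\le\lceil D\rceil$, both $\|\sum_Sz_i\|$ and $\|\sum_Sz_iz_i^\top\|$ are at most $CE$.
- **(G3)** For an absolute constant $C_1$ and every projection $\Pi$ of rank $t$, $\sum_H(\|\Pi z_i\|^2/t-C_1)_+\le C_1D$.

For (G1), the standard Gaussian bounds make each of $\|\sum_Hg_i\|$, $\|\sum_H\alpha_ig_i\|$ and $\|\sum_Hg_ig_i^\top-|H|I_d\|$ at most $C(\sqrt{pD}+D)$. Expand $z_i$ and use $p-|H|\le q$.

For (G2), let $G_S$ be the matrix with rows $g_i$, $i\in S$. Its norm is a 1-Lipschitz function of its entries, with mean at most $\sqrt{|S|}+\sqrt d$. Gaussian concentration and a union bound give
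$$
\|G_S\|^2\le CD\bigl(1+\log(p/D)\bigr)\le C\sqrt{pD}
$$
for all the sets in question. The matrix bound follows from $\|\alpha_i\xi\|\le1$, and the vector bound follows by Cauchy–Schwarz.

For (G3), define $F_S=\sup_\Pi\|G_S\Pi\|_F/\sqrt t$, where $\|\cdot\|_F$ is the Frobenius norm. This function is $t^{-1/2}$-Lipschitz and is at most $\|G_S\|$. Allocate failure probability proportional to $p^{-|S|}$ to each $S\subset H$. Gaussian concentration gives, for all $S$ at once,
$$
F_S\le\sqrt{|S|}+\sqrt d+C\sqrt{(|S|\log p+D)/t}\le C\sqrt{|S|+D}.
$$
Thus $\sum_S\|\Pi z_i\|^2/t\le C_1(|S|+D)$. Apply this to the set on which $\|\Pi z_i\|^2/t>C_1$.

*Filtering.* Begin with weights $w_i=1$. Let $\Pi$ project onto the top $t$ eigenvectors of $\Sigma_w=\sum_iw_iz_iz_i^\top$. Stop if the $t$-th largest eigenvalue is at most $p+C_2E$, where $C_2$ is a large absolute constant. Otherwise set
$$
f_i=\bigl(\|\Pi z_i\|^2/t-C_1\bigr)_+,\qquad w_i\leftarrow w_i\Bigl(1-\frac{f_i}{\max_{l:w_l>0}f_l}\Bigr),
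$$
and repeat.

At an update, $\operatorname{tr}(\Pi\Sigma_w)/t>p+C_2E$. By (G1), the units in $H$ account for at most $p+CE+\Lambda/t$ of this quantity, and $\Lambda/t\le E$. Hence
$$
\sum_{i\notin H}w_if_i\ge(C_2-C)E-C_1q\ge C_1E,
$$
whereas $\sum_Hw_if_i\le C_1D$ by (G3). Each update therefore removes at most $D/E$ times as much weight from $H$ as from its complement. The complement initially has weight at most $q\le E$, so throughout the procedure
$$
\sum_H(1-w_i)\le D .
$$
Each update also sets a positive weight to zero, so there are at most $p$ updates.

The vector $(1-w_i)_{i\in H}$ is a convex combination of indicators of sets of size at most $\lceil D\rceil$. At termination, (G1) and (G2) thus give
$$
\Bigl\|\sum_Hw_iz_i-\Lambda\xi\Bigr\|\le CE,\qquad \sum_Hw_iz_iz_i^\top\succeq(p-CE)I_d .
$$
If $v$ is a unit vector orthogonal to the range of $\Pi$, then $v^\top\Sigma_wv\le p+C_2E$. It follows that $\sum_{i\notin H}w_i\langle v,z_i\rangle^2\le CE$. By Cauchy–Schwarz,
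$$
\Bigl|\sum_{i\notin H}w_i\langle v,z_i\rangle\Bigr|\le\sqrt{CqE}\le CE .
$$
This proves (14) for $\hat\xi=\Lambda^{-1}\sum_iw_iz_i$.

*Completing the round.* Take a lattice $\eta$-net of the unit ball in the range of $\Pi$. It has at most $(C/\eta)^t$ points, which is polynomial in $p$. As $y$ ranges over the net, one of the candidates
$$
\theta+e\bigl((I_d-\Pi)\hat\xi+y\bigr)
$$
is within $C\eta e$ of $\mu$, by (14). Since $\Delta=K\eta\rho\le K\eta e$, the selection rule (11) returns a point with error at most $C\eta e$. For small enough $\eta$, this is at most $e/2$.

The event (10) and the concentration events of all rounds hold together with probability at least $1-\delta$. The final error is at most $\rho/2=2R_1/\eta$, which proves (b). ∎
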